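# Dynamic Inventory Models and Linear Programs of Square-Root Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** El Agizy reduced the single-product, finite-horizon inventory problem with $N$ demand scenarios to a network flow problem with at least $N$ arcs. We ask how small an equivalent linear program can be when one set of constraints has to serve for all unit costs. For independent integer demands with rational probabilities and at most $L$ values per period, we construct a program whose size is $\sqrt{LN}$ times a polynomial in the horizon and in the number of digits of the data. With back orders it is exact for all nonnegative linear costs. Without back orders it is exact under El Agizy's condition that makes it unprofitable to hold stock while short. This condition cannot be dropped: there are instances with $N^{o(1)}$ periods for which size $N^{1/2+o(1)}$ suffices under the condition, whereas $N^{1-o(1)}$ inequalities are needed to cover all nonnegative costs.

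## Introduction

This paper has two aims. The first is to show that a dynamic inventory problem with independent demands has an exact linear program whose size is roughly the square root of the number of scenarios. The second is to show that, when shortages are not backlogged, this saving depends on an apparently minor assumption about costs.

The model is that of El Agizy [1]. One item is ordered at the start of each of finitely many periods and arrives at once. A random demand follows. Any shortage is covered by an emergency purchase, and any surplus is carried forward. El Agizy showed that the usual linear program for this problem can be rewritten as a network with far fewer equations. His network still has an arc for every scenario. Its constraints do not involve the costs, so it is natural to ask how much further a reduction with this property can go.

We describe the early periods by demand histories and the late periods by stock levels. Each description has about $\sqrt N$ variables. Joining them in the obvious way takes a variable for every pair of a history and a level, which restores the size $N$. The main step is to make the junction at a cost proportional to the sum of the two sizes, up to logarithms and digit counts. The upper bound is Proposition 5, and the lower bound for unrestricted costs is Proposition 6. Back orders and Markov-correlated demands are treated last.

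The results concern the size of exact formulations. We do not claim that the new program is a network, that it is faster in practice, or that the exponent $1/2$ is the best possible.

## Dynamic inventory model

### • *Stochastic program (without back orders)*

The demands $b_1,\dots,b_k$ are independent. The demand $b_t$ takes nonnegative integer values $b_{tl}$ with positive rational probabilities $p_{tl}$, $l=1,\dots,L_t$. Put
$$N=L_1\cdots L_k,\qquad L=\max_t L_t .$$
Let $q_t$ be a common denominator of the probabilities of period $t$. Let $B$ be an integer such that both $q_1\cdots q_k$ and $\sum_t\max_l b_{tl}$ are less than $2^B$. We write $a^+=\max(a,0)$.

A *plan* specifies orders $x_t\ge0$, depending on $b_1,\dots,b_{t-1}$, and shortages $u_t\ge0$ and stocks $v_t\ge0$, depending on $b_1,\dots,b_t$, such that
$$b_t=v_{t-1}+x_t+u_t-v_t,\qquad v_0=0. \tag{1}$$
A *policy* is a plan with $u_tv_t=0$ for all $t$. The inventory problem is
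$$\min\ \mathrm E\sum_{t=1}^k(c_tx_t+\alpha_tu_t)\quad\text{over all policies}, \tag{2}$$
where $c_t,\alpha_t\ge0$. As shown in [1], linear holding costs can be absorbed into $c_t$ and $\alpha_t$. We call the costs *regular* if they are nonnegative and
$$\alpha_t\ge\min(\alpha_{t+1},c_{t+1}),\qquad t<k. \tag{3}$$
This is the condition of Proposition 2 of [1], and it follows from the two standing assumptions of that paper. The next fact is stated there without proof.

*Proposition 1*

For regular costs, every plan can be turned into a policy of no greater cost.

*Proof*

For $t=1,\dots,k$ in turn, subtract $\min(u_t,v_t)$ from both $u_t$ and $v_t$. If $t<k$, add the same amount to whichever of $x_{t+1}$ and $u_{t+1}$ has the smaller unit cost. This preserves (1) and uses no future information. By (3) and $\alpha_k\ge0$, the cost does not increase. ∎

The *mean vector* of a plan is $(\mathrm Ex_t,\mathrm Eu_t)_{t\le k}$. Consider a finite system of linear equations and inequalities whose variables include $\bar x_t$ and $\bar u_t$. We call it *equivalent* to (2) for a class of costs if, for every $(c,\alpha)$ in the class, the minimum of
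$$\sum_t(c_t\bar x_t+\alpha_t\bar u_t)$$
over the system is the optimal value of (2). The system may depend in any way on the demand distributions, but not on the costs. Its *size* is the total number of its variables, constraints and nonzero coefficients. This is the setting of extended formulations [2].

Dantzig's scenario program [3] and El Agizy's network are equivalent to (2) in this sense under the cost assumptions of [1]. Both have at least $N$ variables. Later work on total unimodularity in stochastic programming [4, 5] also keeps every scenario. The linear programming form of dynamic programming [6] has variables for each stock level. It is small when demands are small integers, but in general the total demand alone takes $N$ values. Halman et al. [7] prove the single-item problem with convex costs NP-hard and give a fully polynomial approximation scheme. We know of no earlier exact formulation for general demand values that lowers the exponent of $N$ as the horizon grows. The idea of dividing the periods into two halves comes from the knapsack algorithm of Horowitz and Sahni [8].

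### • *Deterministic-equivalent program*

Let $w_t=v_{t-1}+x_t$ be the stock after ordering. A plan is then the same as a nonanticipating sequence with
$$w_t\ge v_{t-1},\qquad v_t\ge w_t-b_t,\qquad v_t\ge0. \tag{4}$$
Introduce variables $\bar w_t,\bar v_t$ for the means, with $\bar v_0=0$ and
$$\bar x_t=\bar w_t-\bar v_{t-1},\qquad \bar u_t=\bar v_t-\bar w_t+\mathrm Eb_t. \tag{5}$$

Fix $h\in\{0,\dots,k\}$. For $t\le h$ we keep a copy of $w_t$ and of $v_t$ for each history on which it may depend. We impose (4) on these copies and equate $\bar w_t,\bar v_t$ to their probability-weighted sums. Call these the *tree constraints*. There are $m=L_1\cdots L_h$ histories of length $h$. Denote their probabilities by $\pi_i$ and their closing stocks by $v_h(i)$.

For the remaining periods define sets of stock levels by
$$G_k=\{0\},\qquad G_{t-1}=\{0\}\cup\{g+b_{tl}: g\in G_t,\ 1\le l\le L_t\}.$$
We use variables $W_t(g)$ and $V_t(g)$ as upper bounds on $\mathrm E(w_t-g)^+$ and $\mathrm E(v_t-g)^+$. For $t>h$ we require
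$$W_t(g)\ge V_{t-1}(g),\qquad W_t(g)\ge\bar w_t-g\qquad(g\in G_{t-1}), \tag{6}$$
$$V_t(g)\ge\sum_l p_{tl}W_t(g+b_{tl})\qquad(g\in G_t), \tag{7}$$
$$V_t(g)\ge\bar v_t-g\qquad(g\in G_t). \tag{8}$$
We also require
$$W_t(0)=\bar w_t\quad(t>h),\qquad V_t(0)=\bar v_t\quad(t\ge h). \tag{9}$$
The two parts are joined by the convex *linking constraints*
$$V_h(g)\ge\sum_{i=1}^m\pi_i\,[v_h(i)-g]^+\qquad(g\in G_h). \tag{10}$$

We need an elementary fact about base-stock rules, whose optimality in such models is classical [9]. Let $\xi$ be a random variable with finitely many values, and let $\mu\ge\mathrm E\xi$. The mean of $\max(\xi,S)$ is continuous in $S$, equals $\mathrm E\xi$ for small $S$, and tends to infinity with $S$. Hence some $\eta=\max(\xi,S)$ has mean $\mu$. We say that $\eta$ is obtained by *raising $\xi$ to mean $\mu$*. For every $g$,
$$\mathrm E(\eta-g)^+=\max\{\mathrm E(\xi-g)^+,\ \mu-g\}. \tag{11}$$
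Indeed, both terms on the right are lower bounds for the left side. The first is attained when $g\ge S$ and the second when $g\le S$.

*Proposition 2*

A vector $(\bar x,\bar u)$ extends to a solution of the tree constraints and (5)–(10) if and only if it is the mean vector of a plan.

*Proof*

Given a plan, put $W_t(g)=\mathrm E(w_t-g)^+$ and $V_t(g)=\mathrm E(v_t-g)^+$. Inequality (7) follows from $v_t\ge w_t-b_t$ and the independence of $w_t$ and $b_t$. The other constraints are immediate.

Conversely, take a solution. Its tree variables define a plan through period $h$. We extend this plan one period at a time, maintaining
$$\mathrm Ev_t=\bar v_t,\qquad \mathrm E(v_t-g)^+\le V_t(g)\quad(g\in G_t). \tag{12}$$
For $t=h$ this holds by the tree constraints and (10). Suppose it holds for $t-1$.

By (6) and (9), $\bar w_t\ge\bar v_{t-1}$. Obtain $w_t$ by raising $v_{t-1}$ to mean $\bar w_t$. By (11), (12) and (6),
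$$\mathrm E(w_t-g)^+\le W_t(g)\qquad(g\in G_{t-1}).$$
Let $\xi=(w_t-b_t)^+$. Every $g\in G_t$ is nonnegative and has $g+b_{tl}\in G_{t-1}$, so (7) gives
$$\mathrm E(\xi-g)^+=\sum_lp_{tl}\,\mathrm E(w_t-g-b_{tl})^+\le V_t(g).$$
At $g=0$ this says $\mathrm E\xi\le\bar v_t$. Obtain $v_t$ by raising $\xi$ to mean $\bar v_t$. Then (4) holds, and (12) follows from (11) and (8).

By (5), the completed plan has mean vector $(\bar x,\bar u)$. ∎

### • *Reduction of the linking constraints*

Constraints of the form (10) occur in optimization under second-order stochastic dominance. Their standard linear formulations [10, 11] use a variable for every pair $(i,g)$. Equivalently, one can cut each stock $v_h(i)$ into upper-bounded layers between consecutive levels, as El Agizy does within a single period. The layers form a matrix with a row for each history. Only weighted row and column sums of this matrix matter, and we shall avoid writing down its entries.

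We begin with equal weights and layers of unit thickness.

*Proposition 3*

For $m,n\ge1$ there is a linear system of size $O((m+n)\log^2(m+n))$, in variables $r\in\mathbb R^m$, $s\in\mathbb R^n$ and auxiliary variables, with the following properties.

(a) Every solution satisfies $\sum_i(r_i-e)^+\le\sum_{j>e}s_j$ for $e=0,\dots,n$.

(b) If an $m\times n$ matrix has entries in $[0,1]$ and nonincreasing rows, then its row sums $r$ and column sums $s$ extend to a solution.

The inequalities in (a) are of Gale–Ryser type [12, 13]. The construction, given in the Appendix, combines Goemans's use of sorting networks [14, 15] with a classical identity for conjugate partitions [16].

Unequal weights and thicknesses are reduced to this case by expanding both in binary.

*Proposition 4*

Let $P_1,\dots,P_m$ be positive integers less than $2^B$, let $q>0$, and let $0=g_0<g_1<\dots<g_n<2^B$ be integers. The set of $(v,C)\in\mathbb R^m\times\mathbb R^{n+1}$ satisfying
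$$qC_j\ge\sum_iP_i(v_i-g_j)^+,\qquad j=0,\dots,n, \tag{13}$$
is the projection of a linear system of size $O(B^2(m+n)\log^2(m+n+1))$.

*Proof*

Put $d_j=g_j-g_{j-1}$. Let $I_\rho$ be the set of $i$ for which $2^\rho$ occurs in the binary expansion of $P_i$. Let $J_\sigma$ be the set of $j$ for which $2^\sigma$ occurs in that of $d_j$. We use only those $\rho$ and $\sigma$ for which these sets are nonempty.

For each pair $(\rho,\sigma)$ take a copy of the system of Proposition 3, with variables $r_i^{\rho\sigma}$, $i\in I_\rho$, and $s_j^{\rho\sigma}$, $j\in J_\sigma$. The set $J_\sigma$ keeps its natural order. Add variables $o_i\ge0$ and $D_j$, and the constraints
$$v_i\le o_i+\sum_\sigma2^\sigma r_i^{\rho\sigma}\qquad(\text{all }\rho\text{ and }i\in I_\rho), \tag{14}$$
$$qD_j=\sum_iP_io_i+\sum_{\rho,\sigma}2^{\rho+\sigma}\sum_{j'\in J_\sigma,\ j'>j}s^{\rho\sigma}_{j'},\qquad C_j\ge D_j. \tag{15}$$
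We write the equation for $D_n$ as it stands and replace the others by the equations for the differences $D_{j-1}-D_j$. Each $s_j^{\rho\sigma}$ then appears in only one of them. Thus (14) and (15) have size $O(B^2(m+n))$, and the total size is as stated.

Take a solution and fix $j$. Let $e_\sigma=|J_\sigma\cap\{1,\dots,j\}|$, so that $g_j=\sum_\sigma2^\sigma e_\sigma$. For $i\in I_\rho$, (14) gives
$$(v_i-g_j)^+\le o_i+\sum_\sigma2^\sigma(r_i^{\rho\sigma}-e_\sigma)^+ .$$
Sum over $i\in I_\rho$ and apply Proposition 3(a). Then multiply by $2^\rho$ and sum over $\rho$. The result is $\sum_iP_i(v_i-g_j)^+\le qD_j$, which implies (13).

Conversely, suppose that (13) holds. Put
$$z_{ij}=\min\{1,\ (v_i-g_{j-1})^+/d_j\},\qquad o_i=(v_i-g_n)^+ .$$
The rows of $z$ are nonincreasing, and
$$(v_i-g_j)^+=o_i+\sum_{j'>j}d_{j'}z_{ij'}. \tag{16}$$
Let $r^{\rho\sigma}$ and $s^{\rho\sigma}$ be the row and column sums of the submatrix of $z$ on $I_\rho\times J_\sigma$. They extend to a solution of their copy by Proposition 3(b). Equation (16) with $j=0$ gives (14). It also shows that the right side of the equation in (15) is $\sum_iP_i(v_i-g_j)^+$, so that $C_j\ge D_j$. ∎

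*Proposition 5*

The set of mean vectors of plans is the projection of an explicit linear system of size
$$O\!\left(k\sqrt{LN}\,\big[k+B^2\log^2(2kN)\big]\right). \tag{17}$$
This system is equivalent to (2) for all regular costs. For such costs, every optimal solution of it yields an optimal policy in integers.

*Proof*

Let $M=\sqrt{LN}$, and let $h$ be the largest index with $m=L_1\cdots L_h\le M$. If $h<k$, then $mL>M$, and so
$$L_{h+1}\cdots L_k=N/m<LN/M=M.$$
From $|G_{t-1}|\le1+L_t|G_t|$ we get $|G_t|\le(k-t+1)L_{t+1}\cdots L_k$. Hence $|G_t|\le(k+1)M$ for $t\ge h$, and $L_t|G_t|\le kM$ for $t>h$.

The tree constraints have size $O(kM)$, and (5)–(9) have size $O(k^2M)$. Replace (10) by the system of Proposition 4, with $q=q_1\cdots q_k$, $P_i=q\pi_i$ and $\{g_0,\dots,g_n\}=G_h$. Since $m+n=O(kM)$ and $M\le N$, the total size is (17). The projection is correct by Proposition 2, and equivalence follows from Proposition 1.

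The proofs of Propositions 2 and 1 turn an optimal solution into an optimal policy $(w_t,v_t)$. Policies are characterized by $w_t\ge v_{t-1}$ and $v_t=(w_t-b_t)^+$. As the demands are integers, $(\lfloor w_t+\theta\rfloor,\lfloor v_t+\theta\rfloor)$ is a policy for every $\theta\in[0,1)$. The average of these policies over $\theta$ is the original one, so almost all of them are optimal. For all small $\theta\ge0$ they coincide. Therefore $(\lfloor w_t\rfloor,\lfloor v_t\rfloor)$ is optimal. ∎

When every period has $L$ demand values, the factor $L^k$ in the size of El Agizy's program is thus replaced by $L^{(k+1)/2}$.

### • *Unrestricted costs*

For costs that are merely nonnegative, problem (2) still has an optimal solution, but the requirement $u_tv_t=0$ can no longer be discarded. We now show that no linear program can then achieve a reduction like (17).

The *nonnegative rank* of a matrix is the least number of nonnegative matrices of rank one that sum to it. We use the following result of Kwan, Sauermann and Zhao [17, proof of Theorem 3.1], which rests on a theorem of Sgall [18]. Let $n\ge4$, and let $Q$ be the set of multiples of $\lceil\sqrt n\,\rceil$ in $\{0,\dots,n\}$. Then the matrix
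$$\Lambda(A,F)=\prod_{j\in Q}(|A\cap F|-j)^2,\qquad A,F\subseteq\{1,\dots,n\}, \tag{18}$$
has nonnegative rank at least $2^{\,n-O(\sqrt n\log n)}$.

Our task is to find this matrix in an inventory problem with only $2^n$ scenarios. A set $A$ will be encoded in the digits of the first order. Digit encodings have been used similarly for knapsack polytopes [19]. Here the expected stocks in later periods will reveal which small sets are contained in $A$.

For $A\subseteq\{1,\dots,n\}$ put $z(A)=\sum_{i\in A}3^{i-1}$. In period $t\le n$, let the demand be $0$ or $3^{t-1}$ with equal probabilities. The total demand $Z$ of these periods is uniform on the $2^n$ numbers $z(A)$.

Let $\mathcal T$ be the family of subsets of $\{1,\dots,n\}$ with at most $2\sqrt n+2$ elements, and put
$$H=\{z(T)+e: T\in\mathcal T,\ e=0,1,2\}\cup\{3^n\}.$$
The least element of $H$ is $0$ and the greatest is $3^n$. After period $n$, append periods whose demands are deterministic and equal to the successive differences of the elements of $H$. This instance has
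$$N=2^n,\qquad L=2,\qquad k\le n+3|\mathcal T|=2^{O(\sqrt n\log n)}=N^{o(1)}, \tag{19}$$
and we may take $B=2n$.

*Proposition 6*

For these instances there is a system of size $N^{1/2+o(1)}$ that is equivalent to (2) for all regular costs. Every system that is equivalent to (2) for all nonnegative costs has at least $N^{1-o(1)}$ inequalities.

*Proof*

The first statement follows from (17) and (19). For the second, take an equivalent system with $\nu$ inequalities, and let $\Pi$ be its projection on $(\bar x,\bar u)$.

Let $X$ be the set of mean vectors of policies. By choosing which of $u_t,v_t$ vanishes after each history, we see that $X$ is a finite union of polyhedra in $\mathbb R^{2k}_+$. Hence $\operatorname{conv}X+\mathbb R_+^{2k}$ is a polyhedron: it is the convex hull of their finitely many vertices, plus $\mathbb R_+^{2k}$. Every nonnegative linear function has the same minimum on this polyhedron as on $\Pi+\mathbb R_+^{2k}$, and all other linear functions are unbounded below on both. Therefore
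$$\Pi+\mathbb R^{2k}_+=\operatorname{conv}X+\mathbb R^{2k}_+. \tag{20}$$

By (1), the expected stocks are the affine functions $\bar v_t=\sum_{\tau\le t}(\bar x_\tau+\bar u_\tau-\mathrm Eb_\tau)$ of the mean vector. The affine function
$$\ell=\bar v_k+\sum_{t\ge2}\bar x_t$$
is nonnegative on $X$, and all its $2k$ coefficients are positive. It follows from (20) that
$$\Pi\cap\{\ell=0\}=\operatorname{conv}\,(X\cap\{\ell=0\}).$$

A policy that orders $S$ in period 1 and nothing afterwards has $v_t=(S-b_1-\dots-b_t)^+$. The policies with $\ell=0$ are exactly those of this form with $0\le S\le3^n$. Their mean vectors $\gamma(S)$ are affine in $S$ between consecutive integers. Thus $\Pi\cap\{\ell=0\}$ is the convex hull of $\gamma(0),\gamma(1),\dots,\gamma(3^n)$.

For $d\in H$, let $\bar v[d]$ denote $\bar v_t$ for the period $t\ge n$ by which the deterministic demands total $d$. Its value at $\gamma(S)$ is $\mathrm E(S-d-Z)^+$. For $T\in\mathcal T$ define the affine function
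$$\chi_T=2^n\big(\bar v[z(T)]-2\bar v[z(T)+1]+\bar v[z(T)+2]\big).$$
For an integer $a$, the expression $a^+-2(a-1)^++(a-2)^+$ is $1$ if $a=1$ and is $0$ otherwise. So for integer $S$,
$$\chi_T(\gamma(S))=2^n\,\mathrm P[Z=S-1-z(T)]\in\{0,1\}. \tag{21}$$
In particular, $\chi_\emptyset(\gamma(S))=1$ exactly when $S=z(A)+1$ for some $A$. Write $\gamma_A=\gamma(z(A)+1)$.

Add the equations $\ell=0$ and $\chi_\emptyset=1$ to the system. The enlarged system still has $\nu$ inequalities, and its projection is the convex hull of the points $\gamma_A$.

No carries occur when $z(T)$ and $z(A')$ are added in base 3. Hence $z(A)=z(T)+z(A')$ for some $A'$ if and only if $T\subseteq A$. By (21),
$$\chi_T(\gamma_A)=\begin{cases}1&\text{if }T\subseteq A,\\0&\text{otherwise.}\end{cases}$$
The $\chi_T$ therefore give all multilinear monomials of degree at most $2\sqrt n+2$ in the indicator vector of $A$. For fixed $F$, (18) is a polynomial in that vector of degree at most $2|Q|\le2\sqrt n+2$. Consequently some linear combination $\lambda_F$ of the $\chi_T$ satisfies $\lambda_F(\gamma_A)=\Lambda(A,F)$ for all $A$.

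The function $\lambda_F$ is nonnegative on all solutions of the enlarged system. By Farkas's lemma, it agrees on them with a nonnegative combination of the $\nu$ slacks and the constant $1$. For each $A$ fix a solution that projects to $\gamma_A$, and evaluate these combinations there. This writes $\Lambda$ as a sum of $\nu+1$ nonnegative matrices of rank at most one. Hence
$$\nu+1\ge2^{\,n-O(\sqrt n\log n)}=N^{1-o(1)}.\qquad∎$$

A gap appears even for much shorter horizons. Let $\mathcal T$ consist of the sets with at most two elements, so that $k=O(\log^2N)$. Replace (18) by $(|A\cap F|-1)^2$, whose nonnegative rank is at least $(3/2)^n$ [20]. The same proof gives $\nu+1\ge N^{0.58}$, while (17) is $\sqrt N$ times a power of $\log N$.

### • *Stochastic program (back orders allowed)*

With back orders, (1) is replaced by
$$b_t=-u_{t-1}+v_{t-1}+x_t+u_t-v_t,\qquad u_0=v_0=0 .$$
Plans, policies and equivalence are defined as before. In this model no condition like (3) is needed.

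*Proposition 7*

With back orders, there is a system of size (17) that is equivalent to the inventory problem for all nonnegative costs.

*Proof*

Subtracting $\min(u_t,v_t)$ from $u_t$ and $v_t$ disturbs no equation and does not increase the cost. It therefore suffices to describe the mean vectors of plans. Put $y_t=v_t-u_t$ and $w_t=y_{t-1}+x_t$. Plans correspond to nonanticipating sequences with $y_0=0$ and
$$w_t\ge y_{t-1},\qquad y_t=w_t-b_t,\qquad v_t\ge y_t,\qquad v_t\ge0 .$$
Use these relations in the tree constraints. Replace (5) by
$$\bar x_t=\bar w_t-\bar y_{t-1}\ge0,\qquad \bar y_t=\bar w_t-\mathrm Eb_t,\qquad \bar u_t=\bar v_t-\bar y_t,$$
with $\bar y_0=0$. Keep (6) and (7). Replace (8) and (9) by $\bar v_t\ge V_t(0)$ for $t>h$, and use $y_h(i)$ instead of $v_h(i)$ in (10). Proposition 4 allows arguments of either sign, so the size is again (17).

A plan gives a solution with $W_t(g)=\mathrm E(w_t-g)^+$ and $V_t(g)=\mathrm E(y_t-g)^+$. Conversely, take a solution. For $t>h$, obtain $w_t$ by raising $y_{t-1}$ to mean $\bar w_t$, and put $y_t=w_t-b_t$. By (11), (6) and (7), induction gives $\mathrm Ey_t=\bar y_t$ and $\mathrm E(y_t-g)^+\le V_t(g)$ on $G_t$. Finally, let $v_t$ be $y_t^+$ plus the nonnegative constant $\bar v_t-\mathrm Ey_t^+$. This plan has the required mean vector. ∎

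### • *Correlated demands*

Return to the model without back orders. Suppose that the indices $l_t$ of the realized demands form a Markov chain, with $l_0$ a single initial state. Discard states of probability zero. Let $q_t$ be a common denominator of the transition probabilities into period $t$, and let $N$ still denote $L_1\cdots L_k$. The costs may now depend on the latest demand, in the form $c_t(l_{t-1})$ and $\alpha_t(l_t)$. Call them regular if they are nonnegative and
$$\alpha_t(l)\ge\min\{c_{t+1}(l),\ \mathrm E[\alpha_{t+1}(l_{t+1})\mid l_t=l]\},\qquad t<k.$$

*Proposition 8*

For Markov demands there is a linear program of size $L$ times (17), with constraints independent of the costs, whose value is the optimal expected cost for all regular costs.

*Proof*

Proposition 1 remains true if the choice between $x_{t+1}$ and $u_{t+1}$ is made separately for each value of $l_t$.

Replace $\bar x_t,\bar w_t,W_t$ by copies conditional on $l_{t-1}$, and $\bar u_t,\bar v_t,V_t$ by copies conditional on $l_t$. In the objective, weight each copy by the probability of its state. Write $p_t^*(l'\mid l)=\mathrm P[l_{t-1}=l'\mid l_t=l]$. Given $l_{t-1}$, the stock $w_t$ is independent of $l_t$. Accordingly, (7) and the second equation of (5) become
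$$V_t(l,g)\ge\sum_{l'}p^*_t(l'\mid l)\,W_t(l',g+b_{tl}),$$
$$\bar u_t(l)=\bar v_t(l)-\sum_{l'}p_t^*(l'\mid l)\,\bar w_t(l')+b_{tl}.$$
All other constraints on these variables are imposed state by state. The proof of Proposition 2 then applies to conditional expectations, with each raising performed separately in each state.

There is one set of linking constraints for each value of $l_h$. Its weights are the positive integers among the $q\pi_i$, for histories ending in that state, divided by their sum. Proposition 4 therefore applies. Each part of the system grows by a factor of at most $O(L)$. ∎

## Summary

For independent integer demands with rational probabilities, the single-product inventory problem has an exact linear program of size $\sqrt{LN}$, up to a polynomial in the horizon and the number of digits. This holds for all nonnegative costs with back orders, and for regular costs without them. In [1] the regularity condition serves to dispose of the requirement $u_tv_t=0$. Proposition 6 shows that it also affects the size of every possible formulation: on the same demand data, $N^{1/2+o(1)}$ constraints suffice with it and $N^{1-o(1)}$ are necessary without it.

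Whether the exponent $1/2$ can be lowered for regular costs remains open. A polynomial-time construction of the set in Proposition 5 is not to be expected. Fixing $\bar x=(S,0,\dots,0)$ and minimizing $\bar v_k$ over that set gives $\mathrm E(S-\sum_tb_t)^+$, whose second differences count the solutions of a subset-sum problem.

## Appendix

We prove Proposition 3.

*Relaxed sorting.* Batcher's network [21] sorts $d$ numbers into nonincreasing order with $O(d\log^2d)$ comparators. Following [14, 15], place a variable on each wire segment. For a comparator with inputs $\xi,\eta$, maximum output $\xi'$ and minimum output $\eta'$, impose
$$\xi'+\eta'=\xi+\eta,\qquad \xi'\ge\xi,\qquad \xi'\ge\eta .$$
Denote the resulting system by $R(a,a')$, where $a$ is the input vector and $a'$ the output vector. It is feasible when $a'$ is the nonincreasing rearrangement of $a$. Moreover, every solution satisfies
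$$\sum_{i\in I}a_i\le a'_1+\dots+a'_{|I|}\qquad\text{for all }I. \tag{22}$$
To see this, pass the indicator vector of $I$ through the sorting network. The sum of the variables on the wires that carry a one does not decrease at any comparator. At the end, the ones occupy the first $|I|$ wires.

*The system.* Impose $R(r,r')$. Form the vector $a$ with the $m+n$ entries
$$r'_i+m-i\quad(1\le i\le m),\qquad m-1+j-s_j\quad(1\le j\le n), \tag{23}$$
and impose $R(a,(m+n-1,\dots,1,0))$. The size is $O((m+n)\log^2(m+n))$.

*Property (a).* Fix $e$, and let $I=\{i:r_i>e\}$ and $f=|I|$. Apply (22) to the entries of (23) with $i\le f$ or $j>e$. The $f+n-e$ largest of the numbers $0,\dots,m+n-1$ have sum
$$\sum_{j>e}(m-1+j)+\sum_{i\le f}(m+e-i).$$
After cancellation we obtain
$$\sum_{i\le f}r'_i-\sum_{j>e}s_j\le fe .$$
By (22) for $R(r,r')$, we also have $\sum_{i\in I}r_i\le\sum_{i\le f}r'_i$. Together these give (a).

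*Property (b).* By thresholding its entries, a matrix as in (b) is a convex combination of zero-one matrices with nonincreasing rows. Since the system is linear, it suffices to treat such a matrix. Let $r'$ be the nonincreasing rearrangement of its row sums. Then $s_j$ is the number of $i$ with $r'_i\ge j$.

We claim that the numbers (23) are a permutation of $0,\dots,m+n-1$. This is the identity in [16, I.(1.7)], and the verification is short. All the numbers are integers in that range. The first group is strictly decreasing and the second is strictly increasing. The $i$th member of the first group minus the $j$th member of the second is
$$(r'_i-j)+(s_j-i)+1 .$$
If $r'_i\ge j$, then $s_j\ge i$ and this difference is positive. If $r'_i<j$, then $s_j<i$ and it is negative. So the numbers are distinct, which proves the claim. Both sorting systems are therefore feasible. ∎

## References

1. M. N. El Agizy, "Dynamic Inventory Models and Stochastic Programming," *IBM J. Res. Develop.* **13**, 351 (1969).
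2. M. Yannakakis, "Expressing Combinatorial Optimization Problems by Linear Programs," *J. Comput. System Sci.* **43**, 441 (1991).
3. G. B. Dantzig, "Linear Programming Under Uncertainty," *Management Sci.* **1**, 197 (1955).
4. N. Kong, A. J. Schaefer and S. Ahmed, "Totally Unimodular Stochastic Programs," *Math. Programming* **138**, 1 (2013).
5. R. Sun, O. V. Shylo and A. J. Schaefer, "Totally Unimodular Multistage Stochastic Programs," *Operations Res. Letters* **43**, 29 (2015).
6. A. S. Manne, "Linear Programming and Sequential Decisions," *Management Sci.* **6**, 259 (1960).
7. N. Halman, D. Klabjan, M. Mostagir, J. Orlin and D. Simchi-Levi, "A Fully Polynomial-Time Approximation Scheme for Single-Item Stochastic Inventory Control with Discrete Demand," *Math. Operations Res.* **34**, 674 (2009).
8. E. Horowitz and S. Sahni, "Computing Partitions with Applications to the Knapsack Problem," *J. ACM* **21**, 277 (1974).
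9. R. Bellman, I. Glicksberg and O. Gross, "On the Optimal Inventory Equation," *Management Sci.* **2**, 83 (1955).
10. D. Dentcheva and A. Ruszczyński, "Optimization with Stochastic Dominance Constraints," *SIAM J. Optim.* **14**, 548 (2003).
11. J. Luedtke, "New Formulations for Optimization under Stochastic Dominance Constraints," *SIAM J. Optim.* **19**, 1433 (2008).
12. D. Gale, "A Theorem on Flows in Networks," *Pacific J. Math.* **7**, 1073 (1957).
13. H. J. Ryser, "Combinatorial Properties of Matrices of Zeros and Ones," *Canad. J. Math.* **9**, 371 (1957).
14. M. X. Goemans, "Smallest Compact Formulation for the Permutahedron," *Math. Programming* **153**, 5 (2015).
15. V. Kaibel and K. Pashkovich, "Constructing Extended Formulations from Reflection Relations," arXiv:1011.3597.
16. I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, Oxford 1995.
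17. M. Kwan, L. Sauermann and Y. Zhao, "Extension Complexity of Low-Dimensional Polytopes," *Trans. Amer. Math. Soc.* **375**, 4209 (2022); arXiv:2006.08836.
18. J. Sgall, "Bounds on Pairs of Families with Restricted Intersections," *Combinatorica* **19**, 555 (1999).
19. S. Pokutta and M. Van Vyve, "A Note on the Extension Complexity of the Knapsack Polytope," *Operations Res. Letters* **41**, 347 (2013).
20. V. Kaibel and S. Weltge, "A Short Proof that the Extension Complexity of the Correlation Polytope Grows Exponentially," *Discrete Comput. Geom.* **53**, 397 (2015).
21. K. E. Batcher, "Sorting Networks and Their Applications," *Proc. AFIPS Spring Joint Computer Conf.* **32**, 307 (1968).
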